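# Guaranteed Efficiency of Control Function Estimation in Nonlinear Causal Effect Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment has a nonlinear effect, the control function method makes stronger assumptions than two stage least squares and is expected to be more precise in return. Guo and Small (2016) stated that it is, provided that the errors are independent of the instruments and the outcome error has a linear regression on the first stage error. These assumptions leave the conditional variance of the outcome error free. We show that the statement fails without a restriction on that variance, and we determine how much precision the assumptions do guarantee. For any fixed distribution of instruments and treatment satisfying moment and smoothness conditions, we find the exact asymptotic minimax variance, over all estimators, when the conditional variance has a bounded $p$-th moment. Weighted control function estimators approach this bound. We then consider a polynomial effect of degree $k$, with a jointly normal instrument and treatment whose squared correlation is $R^2$. If only the variance of the outcome error is bounded, the minimax variance of the standardized leading coefficient grows with $k$ at the exponential rate $2/(1+R^2)$. The rate is $1/R^2$ for two stage least squares and $1$ for the usual control function variance formula. In the same design, a bound on the standardized $p$-th moment of the conditional variance keeps the unweighted control function estimator within a constant factor of two stage least squares at all degrees if and only if $p\ge 1+2R^2$.

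## 1. Introduction

In an observational study, the treatment may share unmeasured causes with the outcome. An instrumental variable makes it possible to estimate the treatment effect in spite of this confounding, at some cost in precision. The cost is especially high for nonlinear effects, because two stage least squares (2SLS) must predict every nonlinear function of the treatment from the instruments. The control function (CF) method instead keeps the observed treatment in the outcome regression and adjusts for the first stage residual. It is consistent when the errors are independent of the instruments and the outcome error has a linear conditional mean given the first stage error.

Imbens and Wooldridge (2007) conjectured that these extra assumptions buy precision. Guo and Small (2016) showed that the CF estimator equals 2SLS with additional instruments. They concluded in their Section 3.6 that it is more efficient whenever the CF assumptions hold. That step uses the principle that more valid instruments cannot hurt, which requires homoskedasticity or optimal weighting. The CF assumptions imply neither. This paper asks how much of the claimed gain can be guaranteed, by the CF estimator or by any other.

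We first show that the missing condition cannot be dispensed with. In a polynomial model of degree $k$, the CF estimator can dominate 2SLS only if the conditional variance of the outcome error is uncorrelated with the first $k-1$ powers of the first stage error. If the first stage error is unbounded, the CF estimator can be worse by an arbitrary factor.

Our main result is a lower bound for all estimators, with a matching upper bound. It has a simple form for polynomial effects when the instrument and treatment are jointly normal. For the standardized leading coefficient and a unit error variance, 2SLS has variance $(R^2)^{-k}$, and the formula of Guo and Small gives the CF estimator variance $1$. Within absolute constants, the smallest variance that can be guaranteed is

$$\{1+k(1-R^2)\}^{-1/2}\left(R^2+\frac{1-R^2}{2}\right)^{-k}.$$

In this sense the CF assumptions guarantee the use of half of the treatment variance that the instrument does not explain. A bound on the $p$-th moment of the conditional variance raises the fraction to $p/(p+1)$. Weighting the second stage by a power of the first stage error density attains the optimal exponential rate.

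Our arguments draw on several earlier ideas. Variances of two step estimators are standard (Newey, 1984). For a given error distribution, it is well known how to exploit heteroskedasticity (Cragg, 1983; Chamberlain, 1987; Robinson, 1987), and our lower bound applies to those methods too. The minimax variance criterion goes back to Huber (1964). Wiens (1998) derived minimax regression weights over a class of variance functions, and our duality argument is related to his work and to Elfving (1952). We also compare norms of weighted polynomials in the manner of Mhaskar and Saff (1984). Other work on control functions relaxes the consistency conditions (Newey et al., 1999; Kim and Petrin, 2011). Armstrong et al. (2024) study how to combine a robust estimator with a possibly biased one, whereas here every estimator is consistent. To our knowledge, the minimax variance under the CF assumptions, its growth rates and the threshold $p=1+2R^2$ are new.

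Section 2 gives the model and the estimators. Section 3 compares CF with 2SLS. Section 4 gives the minimax variance, and Section 5 evaluates it in the normal design. Sections 6 and 7 contain a discussion and conclusions. The proofs are in the appendices.

## 2. Set up of model and description of methods

### 2.1 Set up of model

We observe $n$ independent copies of an outcome $y_1$, a treatment $y_2$ and $z=(z_1,z_2)$, where $z_1$ contains covariates and $z_2$ contains instruments. Let
$$X=(1,z_1^T,g_1(y_2),\dots,g_k(y_2))^T,\qquad g_1(y_2)=y_2,$$
and let $Z$ be a vector of known functions of $z$ that includes $1$ and $z_1$. The model is

$$y_1=\beta^TX+u,\qquad y_2=\alpha^TZ+v,\qquad Ev=0,\quad \sigma_v^2=Ev^2>0. \tag{1}$$

The *polynomial model* has $g_j(y_2)=y_2^j$ and $k\ge2$. For a random variable $w$, let $\Pi w$ be its population linear projection on $Z$.

**Assumption 1 (Relevance)** *The matrices $E(ZZ^T)$ and $A=E\{(\Pi X)(\Pi X)^T\}$ are nonsingular.*

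**Assumption 2 (Control function)** *The pair $(u,v)$ is independent of $z$, $Eu^2<\infty$, and $E(u\mid v)=\rho v$ for some $\rho$.*

**Assumption 3 (Regularity)** *$Z$ and $v$ have moments of all orders. Each $g_j$ has a continuous derivative of at most polynomial growth.*

These assumptions hold throughout. The first two correspond to Assumptions 1–4 of Guo and Small. We write
$$e=u-\rho v,\qquad s^2(v)=E(e^2\mid v).$$

The *design* consists of $\alpha$ and the law of $(z,v)$. Given the design, $W=(X^T,v)^T$ is a function of $(z,v)$. Its components are linearly independent: projecting a relation $b^TX+b_vv=0$ on $Z$ gives $b=0$, and then $b_v=0$. The target is $a^T\beta$ for a fixed $a\neq0$, and we put $\bar a=(a^T,0)^T$.

### 2.2 Description of the estimators

Write avar for the asymptotic variance of $\sqrt n$ times the estimation error. The 2SLS estimator of $a^T\beta$ has influence function $wu$ with $w=a^TA^{-1}\Pi X$. Hence

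$$\operatorname{avar}^{\rm 2SLS}(a)=\operatorname{Var}(u)\,V^{\rm 2SLS}(a),\qquad V^{\rm 2SLS}(a)=a^TA^{-1}a .$$

A *weight* is a positive bounded function $\omega$ with a continuous derivative of at most polynomial growth.

---

**Algorithm 1** Weighted control function estimator

**Input:** The observations and a weight $\omega$.

**Output:** An estimate $\widehat\beta^{\,\omega}$ of $\beta$.

1: Regress $y_2$ on $Z$ by least squares, and call the residuals $\hat v_i$.

2: Regress $y_1$ on $(X,\hat v)$ by least squares with weights $\omega(\hat v_i)$. Return the coefficients of $X$.

---

The choice $\omega\equiv1$ gives the usual CF estimator. Remark 4 of Guo and Small proposes the 2SLS variance formula for it, applied with the augmented instruments. The homoskedastic version of that formula is $\operatorname{Var}(u)S(a)$, where

$$S(a)=\bar a^T\{E(WW^T)\}^{-1}\bar a . \tag{2}$$

We call $S(a)$ the *nominal variance*.

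### 2.3 A measure of guaranteed precision

Let $\|h\|_t=(E|h(v)|^t)^{1/t}$ for $0<t<\infty$, and let $\|h\|_\infty$ be the essential supremum of $|h(v)|$. For $1\le p<\infty$, define

$$\sigma_p^2=\rho^2\sigma_v^2+\|s^2\|_p,\qquad p'=\frac p{p-1},\qquad \nu=\frac p{p+1}.$$

Fix the design, and let $\mathcal P_p$ contain all distributions satisfying (1) and Assumption 2 with $\sigma_p^2\le1$. Since $\sigma_1^2=\operatorname{Var}(u)$, the class $\mathcal P_1$ adds only a choice of units to the CF assumptions. Larger values of $p$ limit the heteroskedasticity. By Jensen's inequality, $\|s^2\|_p\le(E|e|^{2p})^{1/p}$.

The *minimax variance* is

$$V_p(a)=\lim_{K\to\infty}\ \liminf_{n\to\infty}\ \inf_T\ \sup_{P\in\mathcal P_p}E_P\min\{n(T-a^T\beta)^2,K\}.$$

The infimum is over all estimators, including those that know the design. Finally, for any function $r(z,v)$ we write

$$\psi_r(v)=E(r^2\mid v).$$

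## 3. Comparison between control function and two stage least squares

The following expansion is a version of the usual two step calculation.

**Lemma 1** *Let $w=\omega(v)\,\bar a^T[E\{\omega(v)WW^T\}]^{-1}W$. Uniformly over $\mathcal P_1$,*

$$a^T(\widehat\beta^{\,\omega}-\beta)=\frac1n\sum_{i=1}^n\{w_ie_i+\rho(\Pi w)_iv_i\}+o_p(n^{-1/2}).$$

*The variance of the summands, and its largest value over $\mathcal P_p$, are*

$$\operatorname{avar}^\omega(a)=E(\psi_ws^2)+\rho^2\sigma_v^2E(\Pi w)^2,\qquad V_p^\omega(a)=\|\psi_w\|_{p'}. \tag{3}$$

*Either may be infinite.*

**Proof** See Appendix A. ∎

We use the superscript CF when $\omega\equiv1$. A *treatment contrast* is a vector $a$ whose entries for the intercept and covariates are zero.

**Theorem 2** *Consider the polynomial model with any design, and error laws for which $e$ has moments of all orders.*

*(a) If $s^2$ is constant, then $\operatorname{avar}^{\rm CF}(a)\le\operatorname{avar}^{\rm 2SLS}(a)$ for every $a$.*

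*(b) If this inequality holds for every treatment contrast, then*
$$\operatorname{Cov}\{v^j,s^2(v)\}=0,\qquad j=1,\dots,k-1.$$
*If it holds in this sense at infinitely many degrees, and the law of $v$ is determined by its moments, then $s^2$ is almost surely constant.*

*(c) Suppose that $v$ is unbounded. For every $\rho$, the ratio $\operatorname{avar}^{\rm CF}/\operatorname{avar}^{\rm 2SLS}$ for the coefficient of $y_2^k$ is unbounded over these error laws.*

**Proof** See Appendix B. ∎

Part (a) is the homoskedastic case of the comparison in Guo and Small, and it covers their correctly specified simulation with bivariate normal errors. Part (b) shows that in a quadratic model, any correlation between $v$ and $e^2$ makes CF worse for some treatment contrast, whatever the strength of the instrument.

**Remark 1** *For a numerical example, let $z,v,\xi$ be independent standard normal variables, and put*
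$$y_2=(z+v)/\sqrt2,\qquad u=v/2+\exp(v-1)\,\xi .$$
*Fit a quadratic effect with $Z=(1,z,z^2)^T$. For $\sqrt2$ times the quadratic coefficient, $\operatorname{Var}(u)S(a)=1.25$ and $\operatorname{avar}^{\rm 2SLS}=5$. By (3) and formula (13) in Appendix B, $\operatorname{avar}^{\rm CF}=7+1/16$. An apparent fourfold gain is in fact a 41% increase in variance.*

## 4. The smallest variance that can be guaranteed

### 4.1 General designs

Theorem 2 concerns one estimator. One might hope to recover the nominal variance by estimating $s^2$, by optimal weighting of the augmented instruments, or by likelihood methods. The next theorem gives the exact limit on all such improvements.

**Theorem 3** *Let $\mathcal R_a=\{b^TX+b_vv:\ a^Tb=1,\ b_v\in\mathbb R\}$. For every design and every $1\le p<\infty$,*

$$V_p(a)=\inf_\omega V_p^\omega(a)=\Big\{\min_{r\in\mathcal R_a}\|\psi_r\|_\nu\Big\}^{-1}. \tag{4}$$

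*Moreover, $S(a)\le V_p(a)\le V^{\rm 2SLS}(a)$.*

**Proof** See Appendix B. ∎

The nominal variance is the right side of (4) with $\nu$ replaced by $1$. Under the CF assumptions alone, $\nu=1/2$: one must average the square root of $\psi_r$ over $v$ and then square. Information concentrated on rare values of the first stage error counts for little, because the outcome can be very noisy there at little cost in total variance.

**Remark 2** *The lower bound uses errors $e$ that are normal given $v$, with a variance function that does not depend on $n$. It holds even if that function is disclosed to the estimator. It also holds near any fixed $\rho_0$ with $\rho_0^2\sigma_v^2<1$, after multiplication by $1-\rho_0^2\sigma_v^2$.*

Weighting restores the qualitative conclusion of Guo and Small for the leading coefficient.

**Corollary 4** *In the polynomial model, suppose that $v$ has infinite support and the target is the coefficient of $y_2^k$. There are a weight $\omega$ and a number $c<1$, depending only on the design and the fitted model, such that $\operatorname{avar}^\omega\le c\operatorname{avar}^{\rm 2SLS}$ under every error law satisfying Assumption 2.*

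**Proof** See Appendix B. ∎

### 4.2 Log-concave first stage errors

The weights that approach (4) depend on $a$. When $v$ has a log-concave density $f$, a single explicit weight is optimal for all $a$ up to a power of $k$. Define

$$c_p=\int f^{1+1/p},\qquad f_p=f^{1+1/p}/c_p .$$

Let $S_p(a)$ be the nominal variance (2) computed with $f$ replaced by $f_p$, keeping $\alpha$ and the law of $z$ unchanged.

**Theorem 5** *In the polynomial model, let $f$ be log-concave. There is an absolute constant $C$ such that, for all $a$ and all $1\le p<\infty$,*

$$C^{-1}k^{-1/p}S_p(a)\le V_p(a)\le Ck^{2/p}S_p(a).$$

*If $\omega=f^{1/p}$ is a weight in the sense of Section 2.2, the upper bound also holds for $V_p^\omega(a)$.*

**Proof** See Appendix B. ∎

For normal $v$, replacing $f$ by $f_p$ multiplies the first stage error variance by $p/(p+1)$. The weight is then proportional to

$$\omega(v)=\exp\{-v^2/(2p\sigma_v^2)\}. \tag{5}$$

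As noted in Appendix A, $\sigma_v^2$ may be replaced by the mean squared first stage residual.

## 5. The normal design

The *normal design* is the polynomial model without covariates in which $z$ and $v$ are independent standard normal variables and

$$y_2=Rz+\sqrt{1-R^2}\,v,\qquad Z=(1,z,\dots,z^k)^T,\qquad 0<R<1.$$

Here we have rescaled $v$ to have variance one, which changes none of the variances defined above. Let $H_j$ be the Hermite polynomials, normalized to be orthonormal under the standard normal law. Write
$$\beta^TX=\sum_{j=0}^k\theta_jH_j(y_2),$$
so that $\theta_k$ is $\sqrt{k!}$ times the leading coefficient. We write $V_p(\theta_j)$ for the minimax variance of $\theta_j$, and similarly for the other variances. Since $E\{H_j(y_2)\mid z\}=R^jH_j(z)$,

$$V^{\rm 2SLS}(\theta_j)=R^{-2j},\qquad S(\theta_j)=1\qquad(2\le j\le k).$$

### 5.1 The minimax variance

**Theorem 6** *In the normal design, let*
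$$\tau^2=R^2+\frac p{p+1}(1-R^2).$$
*For all $k\ge2$, $0<R<1$ and $1\le p<\infty$,*

$$0.4\ \le\ \frac{V_p(\theta_k)}{\{1+k(1-R^2)\}^{-1/(2p)}\,\tau^{-2k}}\ \le\ 16 .$$

*With the weight (5), $V_p^\omega(\theta_k)\le2^{1/p}\tau^{-2k}$.*

**Proof** See Appendix B. ∎

Thus every estimator, in its worst case, misses the nominal variance by a factor exponential in $k$. An exponential gain over 2SLS nevertheless remains. With $p=1$ in (5), every error law satisfying Assumption 2 gives

$$\frac{\operatorname{avar}^\omega(\theta_k)}{\operatorname{avar}^{\rm 2SLS}(\theta_k)}\le2\left(\frac{2R^2}{1+R^2}\right)^k .$$

For a quadratic effect with $R^2=1/8$, this guarantees more than a tenfold reduction in variance. By Theorem 2(c), the unweighted estimator has no finite guarantee.

### 5.2 A moment threshold for the unweighted estimator

**Theorem 7** *Consider the normal design.*

*(a) For $p>1$, let $\gamma=1+2(1-R^2)/(p-1)$. Then*
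$$\gamma^k/\sqrt{12(k+1)}\le V_p^{\rm CF}(\theta_k)\le\gamma^k .$$

*(b) Fix $R$, $p\ge1$ and $\Lambda>1$. Take the supremum of $\operatorname{avar}^{\rm CF}(a)/\operatorname{avar}^{\rm 2SLS}(a)$ over all $k$, all $a$, and all error laws with $0<\sigma_p^2\le\Lambda\operatorname{Var}(u)$. It is at most $\Lambda$ if $p\ge1+2R^2$, and it is infinite if $p<1+2R^2$.*

**Proof** See Appendix B. ∎

In this design, a bound on the standardized sixth moment of $e$ therefore limits the loss relative to 2SLS at every degree and every instrument strength. A bound on the kurtosis does so when $R^2\le1/2$. When $R^2>1/2$, the loss is unbounded even with kurtosis arbitrarily close to $3$.

### 5.3 The causal curve

The mean squared error of the nonlinear part of the fitted curve, averaged over the treatment distribution, is $\sum_{j=2}^k(\hat\theta_j-\theta_j)^2$. We therefore also consider the sum of the worst case variances of $\theta_2,\dots,\theta_k$.

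**Corollary 8** *In the normal design with $R$ and $p$ fixed, the $k$-th roots of the variances converge as $k\to\infty$ to the values in Table 1.*

**Proof** See Appendix B. ∎

| | $\theta_k$ | Sum over $\theta_2,\dots,\theta_k$ |
|---|---|---|
| Nominal variance | $1$ | $1$ |
| Minimax, and Algorithm 1 with (5) | $1+\dfrac{1-R^2}{p+R^2}$ | $1+\dfrac{2(1-R^2)}{p+R^2}$ |
| Unweighted CF, $p>1$ | $1+\dfrac{2(1-R^2)}{p-1}$ | $1+\dfrac{2(1-R^2)}{p-1}$ |
| 2SLS | $1/R^2$ | $1/R^2$ |

Table 1: Exponential growth rates in the degree. The last three rows refer to worst case variances over $\mathcal P_p$.

## 6. Discussion

Our variances are limits as $n\to\infty$ with $k$ fixed. Section 5 describes how these limits depend on $k$, and does not treat a degree that grows with $n$. The bounds are also worst case statements. Under a particular error law, weights based on an estimate of $s^2$ may do much better, and under homoskedasticity the weight (5) can lose precision.

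The results bear on the pretest of Guo and Small. Their Hausman statistic uses the difference of the two covariance matrices as the covariance matrix of the difference. When the condition in Theorem 2(b) fails, the difference of the true covariance matrices is not positive semidefinite. The statistic should then be built from the difference of the influence functions.

The lower bounds remain valid if the linearity of $E(u\mid v)$ is dropped, because the model becomes larger. The upper bounds use linearity, and we have not determined the minimax variance without it.

## 7. Conclusion

The control function assumptions do not make the usual control function estimator more efficient than two stage least squares. Theorem 3 gives the exact precision that they allow any estimator to guarantee. For the leading coefficient in the normal design, this corresponds, in exponential rate, to recovering half of the unexplained treatment variance. When the first stage error is normal and homoskedasticity is in doubt, the weight (5) is a simple way to obtain a guarantee with the optimal exponential rate.

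## Appendix A. Expansion of the weighted control function estimator

**Proof of Lemma 1** Let $\mathbb P_n$ denote the sample mean. Put $\hat W=(X^T,\hat v)^T$, $\hat\omega=\omega(\hat v)$ and $\hat M=\mathbb P_n\hat\omega\hat W\hat W^T$. Since
$$y_1=\beta^TX+\rho\hat v+e+\rho Z^T(\hat\alpha-\alpha),$$
we have

$$a^T(\widehat\beta^{\,\omega}-\beta)=\bar a^T\hat M^{-1}\{\mathbb P_n\hat\omega\hat We+\rho(\mathbb P_n\hat\omega\hat WZ^T)(\hat\alpha-\alpha)\}. \tag{6}$$

The following orders hold for every $\delta>0$. Assumption 3 gives $\max_i(|Z_i|+|W_i|)=O_p(n^\delta)$, and $\hat\alpha-\alpha=O_p(n^{-1/2})$. Hence
$$\max_i(|\hat v_i-v_i|+|\hat\omega_i-\omega(v_i)|)=O_p(n^{-1/2+\delta}).$$
Therefore $\hat M$ and $\mathbb P_n\hat\omega\hat WZ^T$ are within $O_p(n^{-1/2+\delta})$ of $E(\omega WW^T)$ and $E(\omega WZ^T)$.

Given all the $(z_i,v_i)$, the $e_i$ are independent with mean zero and variances $s^2(v_i)$. Over $\mathcal P_1$ we have $E\,\mathbb P_ns^2\le1$ and $|\rho|\le1/\sigma_v$. The conditional Chebyshev inequality thus gives, uniformly,
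$$\mathbb P_n(\hat\omega\hat W-\omega W)e=O_p(n^{-1+\delta}),\qquad \mathbb P_n\omega We=O_p(n^{-1/2+\delta}).$$
Substituting these bounds and $\hat\alpha-\alpha=\{E(ZZ^T)\}^{-1}\mathbb P_nZv+o_p(n^{-1/2})$ into (6) proves the expansion. The same proof applies when $\sigma_v^2$ in (5) is estimated: the estimated weights are still functions of the $(z_i,v_i)$, with maximal error $O_p(n^{-1/2+\delta})$.

The variance formula follows from $E(e\mid z,v)=0$ and the independence of $z$ and $v$. We have $E(\psi_ws^2)\le\|\psi_w\|_{p'}\|s^2\|_p$ and $E(\Pi w)^2\le E\psi_w\le\|\psi_w\|_{p'}$, so

$$\operatorname{avar}^\omega(a)\le\|\psi_w\|_{p'}\,\sigma_p^2 . \tag{7}$$

Taking $\rho=0$ and maximizing over $s^2\geq 0$ with $\|s^2\|_p\le1$ shows that the supremum is $\|\psi_w\|_{p'}$. ∎

## Appendix B. Proofs of the theorems

The functions $w$ for 2SLS and for Algorithm 1 all satisfy

$$E(wW)=\bar a . \tag{8}$$

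**Proof of Theorem 2** (a) The CF function $w$ lies in the span of $W$, so it has the smallest second moment among solutions of (8). If $s^2$ is constant, (3) gives
$$\operatorname{avar}^{\rm CF}\le\operatorname{Var}(u)Ew^2\le\operatorname{Var}(u)V^{\rm 2SLS}.$$

(b) Let $m$ be the residual from projecting $\alpha^TZ$ on $(1,z_1)$. Assumption 1 gives $Em^2>0$. There is a vector $b_0$ with $m=b_0^T\Pi X=b_0^TX-v$. For the treatment contrast $a_0=E(Xm)$, both estimators have $w=m$, and both have influence function $mu$.

Define $d=E\{Xm(s^2-Es^2)\}$. Its intercept and covariate entries vanish. Since $Em=0$, we also have $\bar d=E\{Wm(s^2-Es^2)\}$.

For the contrast $d$, (8) gives $E(wm)=d^Tb_0$ for both estimators. The covariance of the influence function with $mu$ is therefore $\operatorname{Var}(u)d^Tb_0$ for 2SLS. For CF it is
$$E(wms^2)+\rho^2\sigma_v^2E(wm)=\operatorname{Var}(u)d^Tb_0+S(d).$$
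Consequently
$$\operatorname{avar}^{\rm CF}(a_0+td)-\operatorname{avar}^{\rm 2SLS}(a_0+td)=2tS(d)+O(t^2).$$
Dominance forces $S(d)=0$, that is, $d=0$.

The entry of $d$ for $y_2^j$ is the covariance of $s^2(v)$ with $E\{m(\alpha^TZ+v)^j\mid v\}$. This is a polynomial in $v$ of degree exactly $j-1$, with leading coefficient $jEm^2$. Taking $j=2,\dots,k$ proves the first assertion. If all these covariances vanish and $Es^2>0$, then reweighting the law of $v$ by $s^2/Es^2$ preserves every moment. This proves the second assertion.

(c) The coefficient of $y_2^k$ in the CF function $w$ is a diagonal entry of a positive definite matrix. Thus $\psi_w$ is a polynomial of degree $2k$ with positive leading coefficient. For any $K$, there is a bounded set $B$ of positive probability on which $\psi_w\ge K$. Take
$$s^2=1+1_B/P(v\in B),\qquad e=s(v)\xi,$$
with $\xi$ an independent standard normal variable. Then $\operatorname{avar}^{\rm CF}\ge K$, while $\operatorname{Var}(u)=\rho^2\sigma_v^2+2$. ∎

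**Proof of Theorem 3** Since $2\nu\ge1$, the map $r\mapsto\|\psi_r\|_\nu^{1/2}$ is a norm on the span of $W$. The minimum $I$ in (4) is therefore attained and positive. Put $F=I^\nu$.

*Lower bound.* Let $r=b^TX+b_vv$ attain the minimum. For $0<\epsilon<1$, define
$$G_\epsilon=E(\psi_r+\epsilon)^\nu,\qquad s^2=(1-\epsilon)G_\epsilon^{-1/p}(\psi_r+\epsilon)^{1-\nu}.$$
Since $(1-\nu)p=\nu$, we have $\|s^2\|_p=1-\epsilon$. Consider the family
$$y_1=t\,r(z,v)+s(v)\xi,\qquad |t|\le\delta_n=\tfrac12\sqrt{K/n},$$
where $\xi$ is an independent standard normal variable. It has $\beta=tb$, $\rho=tb_v$ and $a^T\beta=t$, and it lies in $\mathcal P_p$ for large $n$. Its Fisher information per observation is
$$J=E(\psi_r/s^2)\le G_\epsilon^{1/\nu}/(1-\epsilon).$$

By the van Trees inequality with the squared cosine prior (Gill and Levit, 1995), every estimator of $t$ has maximum mean squared error at least $(nJ+\pi^2/\delta_n^2)^{-1}$. Apply this to the projection $\tilde T$ of $T$ on $[-\delta_n,\delta_n]$, which satisfies
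$$n(\tilde T-t)^2\le\min\{n(T-t)^2,K\}.$$
The maximum truncated risk is thus at least $(J+4\pi^2/K)^{-1}$. Letting $K\to\infty$ and then $\epsilon\to0$ gives $V_p(a)\ge1/I$.

For Remark 2, add $\rho_0v$ to $y_1$ and multiply $s^2$ by $1-\rho_0^2\sigma_v^2$.

*Upper bound.* Now let $r$ minimize $E(\psi_r+\epsilon)^\nu$ over $\mathcal R_a$. The minimum $F_\epsilon$ exists by coercivity, and $F\le F_\epsilon\le F+\epsilon^\nu$. By Assumption 3, $\omega=(\psi_r+\epsilon)^{\nu-1}$ is a weight. The first order condition is $E(\omega rW)=\lambda\bar a$, where
$$\lambda=E(\omega\psi_r)\ge F_\epsilon-\epsilon^\nu .$$

The function $w$ of Lemma 1 is therefore $\omega r/\lambda$, and $\psi_w\le(\psi_r+\epsilon)^{2\nu-1}/\lambda^2$. For $p>1$ we have $(2\nu-1)p'=\nu$, and for $p=1$ we have $2\nu-1=0$. In both cases, for small $\epsilon$,
$$V_p^\omega(a)\le\frac{F_\epsilon^{1-1/p}}{(F_\epsilon-\epsilon^\nu)^2}\longrightarrow F^{-1-1/p}=1/I\qquad(\epsilon\to0).$$
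The remainder in Lemma 1 is uniform and the loss is truncated, so $V_p(a)\le V_p^\omega(a)$ for every weight. This proves (4).

*Comparisons.* If $w$ is any solution of (8) and $r\in\mathcal R_a$, then
$$1=E(wr)\le E\sqrt{\psi_w\psi_r}\le\|\psi_w\|_{p'}^{1/2}\|\psi_r\|_\nu^{1/2},$$
because $1/(2p')+1/(2\nu)=1$. Hence

$$V_p(a)\le\|\psi_w\|_{p'}\quad\text{for every solution } w \text{ of (8)}. \tag{9}$$

The 2SLS function has $\psi_w\equiv V^{\rm 2SLS}(a)$, so $V_p(a)\le V^{\rm 2SLS}(a)$. Finally, $\|\psi_r\|_\nu\le Er^2$ and $\min_{\mathcal R_a}Er^2=1/S(a)$, so $V_p(a)\ge S(a)$. ∎

**Proof of Corollary 4** By (4) and (7), it suffices to show that $V_1(a)<V^{\rm 2SLS}(a)$. Suppose that equality holds. Let $r$ be the minimizer in (4) and $w$ the 2SLS function. The conditional Cauchy–Schwarz inequality leading to (9) must then be an equality. Hence $r(\cdot,v)$ is a multiple of $w$ for almost every $v$, and so for infinitely many $v$.

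It follows that all coefficients of the polynomial $v\mapsto r(\cdot,v)$ are multiples of $w$. But the coefficients of $v^k$ and $v^{k-1}$ are $1$ and $k\alpha^TZ$ plus a constant. These are linearly independent by Assumption 1, a contradiction. ∎

The proofs of Theorems 5 and 6 use a change of measure. Let $E_p$ denote expectation when $v$ has density $f_p$, let $|\cdot|_t$ denote Lebesgue norms, and put $\Psi_r=\psi_rf_p$.

**Lemma 9** *For a function $r(z,v)$, let $w=rf^{1/p}/c_p$. Then $E(wW)=E_p(rW)$ whenever either side exists, and*

$$\|\psi_r\|_\nu\le c_p\,|\Psi_r|_1^{1-1/p}\,|\Psi_r|_{1/2}^{1/p}, \tag{10}$$

$$\|\psi_w\|_{p'}\le c_p^{-1}\,|\Psi_r|_1^{1-1/p}\,|\Psi_r|_\infty^{1/p}. \tag{11}$$

**Proof** The first assertion is immediate. Since $1/\nu=1+1/p=2/p+1/p'$, the left sides equal $c_p|\Psi_r|_\nu$ and $c_p^{-1}|\Psi_r|_{p'}$. Hölder's inequality gives the bounds. ∎

The left sides of (10) and (11) are unchanged by an affine change of the variable $v$, so the lemma may be applied after such a change.

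**Proof of Theorem 5** Change variables so that $f(0)=\max f=1$. The set $B=\{f\ge\exp(-1)\}$ is an interval containing $0$, of length $|B|\le3$. Log-concavity gives $\{f\ge\exp(-t)\}\subset tB$ for $t\ge1$. Therefore
$$1=\int f\le|B|\int_0^\infty\max(1,t)\exp(-t)\,dt\le2|B|,$$
and $f(v)\le\exp(-|v|/3)$ for $|v|>3$. In particular, $1/18\le c_p\le1$.

Let $r$ lie in the span of $W$. It is a polynomial of degree at most $k$ in $v$. Expand it in Legendre polynomials $L_j$ on an interval $J$, apply Cauchy–Schwarz, and average over $z$. Since $|L_j|\le1$ on $[-1,1]$ and $|L_j(\pm3)|\le6^j$,
$$\psi_r(v)\le\frac{(k+1)^2}{|J|}\int_J\psi_r\times\begin{cases}1,& v\in J,\\ 36^k,& J\text{ the segment from }0\text{ to }v/2.\end{cases}$$

First take $J$ to be the convex hull of $B\cup\{v\}$. On this interval $f\ge f(v)/3$, so
$$|\Psi_r|_\infty\le18(k+1)^2|\Psi_r|_1 .$$

Next let $|v|>3$ with $f(v)>0$. On the segment from $0$ to $v/2$ we have $f\ge f(v)^{1/2}$, so
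$$\Psi_r(v)\le(k+1)^236^k\exp(-|v|/6)\,|\Psi_r|_1 .$$
For a large absolute constant $C_0$, the integral of $\sqrt{\Psi_r}$ over $|v|>C_0k$ is thus at most $|\Psi_r|_1^{1/2}$. Cauchy–Schwarz on the remaining interval gives
$$|\Psi_r|_{1/2}\le Ck\,|\Psi_r|_1 .$$

Now take $r=\bar a^T\{E_p(WW^T)\}^{-1}W$, for which $|\Psi_r|_1=S_p(a)$. Since $r/S_p(a)\in\mathcal R_a$, (4) and (10) give the lower bound. The function $w=rf^{1/p}/c_p$ solves (8), so (9) and (11) give the upper bound. When $\omega=f^{1/p}$ is a weight, this $w$ is the function in Lemma 1. ∎

The remaining proofs use the Hermite addition formula. For $0<t<1$,

$$H_k(\sqrt{1-t}\,z+\sqrt t\,x)=\sum_{l=0}^k\sqrt{b_l}\,H_{k-l}(z)H_l(x),\qquad b_l=\binom kl t^l(1-t)^{k-l}. \tag{12}$$

**Proof of Theorem 6** Use the variable $x=v/\sqrt\nu$. In this variable $f_p$ is the standard normal density $\phi$, and
$$c_p=\{2\pi(1+1/p)^{p+1}\}^{-1/(2p)},\qquad 2.7\le(1+1/p)^{p+1}\le4 .$$
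Also $y_2/\tau=\sqrt{1-t}\,z+\sqrt t\,x$, where
$$t=\nu(1-R^2)/\tau^2\in[(1-R^2)/2,\ 1-R^2].$$
Put $N=1+k(1-R^2)$ and $\eta_l=H_l\phi^{1/2}$. The functions $\eta_l$ are orthonormal, and $\int x^2\eta_l^2=2l+1$.

*Lower bound.* The function $r=\tau^kH_k(y_2/\tau)$ belongs to $\mathcal R_a$ for the target $\theta_k$. By (12), $\Psi_r=\tau^{2k}h$, where $h=\sum_lb_l\eta_l^2$. This is a probability density with second moment $\mu=1+2kt\le2N$. By Cauchy–Schwarz,
$$|h|_{1/2}\le\int(1+x^2/\mu)h\,dx\int\frac{dx}{1+x^2/\mu}=2\pi\sqrt\mu .$$
Now (10) gives
$$\|\psi_r\|_\nu\le\tau^{2k}(4\pi N/2.7)^{1/(2p)}\le2.5\,\tau^{2k}N^{1/(2p)},$$
and (4) proves the lower bound.

*The weight (5).* For this weight, the function in Lemma 1 is $w=rf^{1/p}/c_p$ with $r=\tau^{-k}H_k(y_2/\tau)$, so $\Psi_r=\tau^{-2k}h$. The inequality of Indritz (1961) states that $\eta_l^2\le(2\pi)^{-1/2}$ for all $l$. Hence (11) gives $V_p^\omega(\theta_k)\le2^{1/p}\tau^{-2k}$.

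*Upper bound.* To obtain the power of $N$, we remove the peaks of the Hermite functions by adding terms of higher degree. Let $d_l=\{(l+2)/(l+1)\}^{1/2}$ and
$$r=\tau^{-k}\sum_{l=0}^k\sqrt{b_l}\,H_{k-l}(z)\{H_l(x)-d_lH_{l+2}(x)\}.$$
Under $E_p$, the added terms are orthogonal to every polynomial in $(z,x)$ of total degree at most $k$. Thus $w=rf^{1/p}/c_p$ still solves (8). Moreover,
$$\Psi_r=\tau^{-2k}\sum_lb_l(\eta_l-d_l\eta_{l+2})^2,\qquad |\Psi_r|_1\le3\tau^{-2k}.$$

The Hermite recurrences give
$$\eta_l-d_l\eta_{l+2}=\frac{2\eta_{l+1}'}{\sqrt{l+1}},\qquad \eta_j''+Q_j\eta_j=0,\quad Q_j=j+\tfrac12-\tfrac{x^2}4 .$$
The function $D_j=(\eta_j')^2+Q_j\eta_j^2$ has derivative $-x\eta_j^2/2$ and vanishes at infinity. Hence
$$D_j\le D_j(0)=\tfrac14\int|x|\eta_j^2\le\tfrac14\sqrt{2j+1}.$$
At a global maximum of $(\eta_j')^2$ we have $\eta_j''=0$, so $Q_j\eta_j=0$ and $(\eta_j')^2=D_j$ there. It follows that
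$$(\eta_l-d_l\eta_{l+2})^2\le\frac{\sqrt{2l+3}}{l+1}\le\sqrt{\frac3{l+1}} .$$

The binomial weights satisfy $\sum_lb_l/(l+1)\le\min\{1,1/(kt)\}\le3/N$. By Jensen's inequality, $|\Psi_r|_\infty\le3\tau^{-2k}N^{-1/2}$. Finally, (9) and (11) give
$$V_p(\theta_k)\le3(8\pi)^{1/(2p)}\tau^{-2k}N^{-1/(2p)}\le16\,\tau^{-2k}N^{-1/(2p)}.\qquad\blacksquare$$

**Proof of Theorem 7** *Upper bounds.* Let $p>1$. For the target $\sum_ja_j\theta_j$, we have $V^{\rm 2SLS}=\sum_ja_j^2R^{-2j}$. The CF function is
$$w=a_0+a_1z/R+\sum_{j=2}^ka_jH_j(y_2),$$
since this lies in the span of $W$ and solves (8). Write $w=\sum_{i,l}c_{il}H_i(z)H_l(v)$, so that $\psi_w=\sum_i(\sum_lc_{il}H_l)^2$.

Nelson's (1973) hypercontractive inequality states that $\|\sum_lc_lH_l\|_q^2\le\sum_l(q-1)^lc_l^2$ for $q\ge2$. Apply it with $q=2p'$, together with the triangle inequality and (12). Since $R^2+(2p'-1)(1-R^2)=\gamma$,
$$\|\psi_w\|_{p'}\le\sum_{i,l}(2p'-1)^lc_{il}^2=a_0^2+a_1^2R^{-2}+\sum_{j=2}^ka_j^2\gamma^j .$$
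This proves the upper bound in (a). The condition $\gamma\le R^{-2}$ is equivalent to $p\ge1+2R^2$. Under this condition, (7) gives
$$\operatorname{avar}^{\rm CF}\le\sigma_p^2V^{\rm 2SLS}\le\Lambda\operatorname{avar}^{\rm 2SLS}.$$

*Lower bounds.* Tilting the law of $v$ by $\exp(cv-c^2/2)$ shifts $y_2$ by $c\sqrt{1-R^2}$. Expanding the shifted Hermite polynomial gives

$$E\{H_k(y_2)^2\exp(cv-c^2/2)\}=\sum_{j=0}^k\binom kj\frac{\{c^2(1-R^2)\}^j}{j!}. \tag{13}$$

Let $s_0^2=\exp(cv-pc^2/2)$, so that $\|s_0^2\|_p=1$, and put $\lambda=(p-1)c^2/2$. By (13),
$$E\{H_k(y_2)^2s_0^2\}=\gamma^k\sum_{j=0}^k\binom kj\frac{(\gamma-1)^j}{\gamma^k}\,\frac{\lambda^j\exp(-\lambda)}{j!}.$$

As a function of $\lambda\ge0$, the sum is a probability density. It is a mixture of Gamma$(j+1,1)$ densities, with $j$ binomial with success probability $t=1-1/\gamma$. Its variance is $1+kt+kt(1-t)\le k+1$. A density with variance at most $k+1$ has supremum at least $\{12(k+1)\}^{-1/2}$. Choosing $c$ to attain this supremum proves (a).

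For $1<p<1+2R^2$, keep this $c$, fix any $\rho$, and let $e$ be normal given $v$ with
$$s^2=1+(\Lambda-1)s_0^2 .$$
Then $\sigma_p^2\le\rho^2+\Lambda\le\Lambda\operatorname{Var}(u)$, and
$$\frac{\operatorname{avar}^{\rm CF}(\theta_k)}{\operatorname{avar}^{\rm 2SLS}(\theta_k)}\ge\frac{\Lambda-1}{\rho^2+\Lambda}\,\frac{(\gamma R^2)^k}{\sqrt{12(k+1)}}\longrightarrow\infty .$$
When $p=2$, the kurtosis of $e$ in this example lies between $3$ and $3\Lambda^2$. The case $p=1$ follows from Theorem 2(c). ∎

**Proof of Corollary 8** Theorems 6 and 7, the bound on $\|\psi_w\|_{p'}$ in the last proof, and the formulas for $S$ and $V^{\rm 2SLS}$ give every entry except the sum in the second row. By Theorem 5, that entry is the growth rate of $\sum_{j=2}^kS_p(\theta_j)$.

Under $E_p$, the functions $1$, $z$, $v/\sqrt\nu$ and $H_i(y_2/\tau)$, $2\le i\le k$, form an orthonormal basis of the span of $W$. Hence, for $j\ge2$,
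$$S_p(\theta_j)=\sum_{i=2}^k\kappa_{ij}^2,$$
where $\kappa_{ij}$ is the coefficient of $H_j(y)$ in $H_i(y/\tau)$. With $L=\tau^{-2}>1$, the Hermite multiplication formula gives
$$\kappa_{i,i-2m}^2=\binom i{2m}L^{i-2m}(L-1)^{2m}\binom{2m}m4^{-m},$$
and the other coefficients vanish.

The factor $\binom{2m}m4^{-m}$ lies between $1/(k+1)$ and $1$. Thus the sum is at most $k(2L-1)^k$. For a lower bound, keep only $i=k$. The even terms of the binomial expansion of $\{L+(L-1)\}^k$ add up to at least $(2L-1)^k/2$. The omitted term, with $k-2m<2$, is at most $kL(L-1)^{k-1}$, which is exponentially smaller. The growth rate is therefore
$$2L-1=1+\frac{2(1-R^2)}{p+R^2}.\qquad\blacksquare$$
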